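# The Price of an Unknown Confounder Distribution in Structured Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The BASMU framework of Xu, Yang and Kang adjusts for an unobserved spatial confounder by learning it from an image mediator. We determine how accurately any method can estimate the Natural Indirect Effect (NIE) in the white-noise version of this model. We assume a randomized binary exposure, no observed covariates, known noise variances, a smooth exposure effect, outcome coefficients bounded in $L^2$, and i.i.d. confounders with a sub-Gaussian Sobolev norm. Let $\tau$ be the smoothness divided by the spatial dimension.

For each such confounder distribution, we first find the minimax risk of an oracle who knows the distribution. We then show that, without this knowledge, $n$ subjects are worth $N=n^{4\tau/(4\tau+1)}$ of the oracle's subjects in the worst case. A single estimator attains the oracle's risk at sample size $N$, plus $N^{-1/2}$, for every distribution in the class. A lower bound rules out any larger exponent. These results are sharp up to an arbitrarily small power of $n$, and the estimator comes with a uniformly valid confidence interval of comparable length. If the Sobolev norm satisfies only a moment bound, $n$ subjects can be worth no more than a power of $\log n$.

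## 1 Introduction

Mediation analysis with brain images usually assumes that nothing unobserved affects both the image and the outcome. Xu, Yang and Kang (2024) relax this assumption in their BASMU framework. A smooth subject-specific field $\eta_i$ enters both equations. It is estimated from the image and then used as a regressor for the outcome. They prove identifiability with $\eta_1,\dots,\eta_n$ treated as parameters, and they express the asymptotic bias through the error in the estimated confounding term. These results leave open whether that error can be made to vanish, and how fast.

The obstacle is that one noisy image never reveals $\eta_i$. Guarantees for substitute confounders rely on recovering the latent variable in the limit (Wang and Blei, 2019; Grimmer et al., 2023; Adams and Hansen, 2024). Without recovery, Gaussian linear models are not identified (Reiersøl, 1950; D'Amour, 2019).

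Non-Gaussianity restores identification and supplies instruments built from higher moments (Geary, 1942; Lewbel, 1997). In the scalar errors-in-variables model, efficient root-$n$ estimators exist at a fixed non-Gaussian latent distribution, under regularity conditions (Bickel and Ritov, 1987; van der Vaart, 1996). Nath and Yuan (2026) study cumulant methods for finite-dimensional confounded regression, including nearly degenerate cases. For an image, however, the latent distribution lives on an infinite-dimensional space, and the analyst does not know where its non-Gaussianity lies.

We quantify the cost of finding it. A modulus of continuity $\omega$, in the spirit of Donoho and Liu (1991), governs the problem. Up to arbitrarily small powers of $n$, the confounder contributes an error of $\omega(n^{-1/2})$ when its distribution is known. Over smooth, light-tailed confounders of unknown distribution, the best uniform guarantee is $\omega(\delta_n)+\delta_n$, where $\delta_n=n^{-2\tau/(4\tau+1)}$. We are not aware of earlier matching bounds for an infinite-dimensional confounder of unspecified distribution.

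Our main lower bound uses the mixture method of Ingster (1987). Its closest relative is the threshold of Mikusheva and Sun (2022) for many weak instruments and one endogenous regressor. Its fixed-distribution version follows the idea of Ritov and Bickel (1990) that a finite information bound need not be attainable.

Most of the work goes into showing that this bound is sharp. The model has infinitely many endogenous regressors, whose coefficients need not be smooth or identified. Existing rates for functionals in instrumental regression use link conditions (Breunig and Johannes, 2016) or strong identification of the functional (Bennett et al., 2022). We assume neither. Our main device is to estimate the matrix of moment equations only up to orthogonal transformations, which leave the NIE unchanged.

The model and the lower bounds are in Section 2, and the estimator is in Section 3. Section 4 gives an example with heavier tails, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

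## 2 Structured Mediation With a Random Unobserved Confounder

Fix an orthonormal basis of $L^2(\mathcal S)$, where $\mathcal S$ is the image domain, and identify functions with their coefficient sequences. Write $\|\cdot\|$ for the $\ell^2$ or operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $|x|_\tau^2=\sum_{l\ge1}l^{2\tau}x_l^2$.

We observe $n$ independent copies of $(X,M,Y)$, where

$$
M=\alpha X+\eta+\epsilon,\qquad Y=\langle\beta,M\rangle+\gamma X+\langle\nu,\eta\rangle+\epsilon_Y. \tag{1}
$$

Here $X\sim\mathrm{Ber}(1/2)$, $\eta\sim G$, and $\epsilon_Y,\epsilon_1,\epsilon_2,\dots$ are standard normal. All of these are independent. This is the BASMU model in basis coordinates, with unit noise variances and no observed covariates. The NIE is $\mathcal E=\langle\alpha,\beta\rangle$, and the Natural Direct Effect (NDE) is $\gamma$.

**Assumption 1.** For known constants $\tau,B>0$:

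(i) $\mathbb E\eta=0$ and $\mathbb E\exp(|\eta|_\tau^2/B^2)\le2$;

(ii) $|\alpha|_\tau\le B$;

(iii) $\|\beta\|$, $\|\nu\|$ and $|\gamma|$ are at most $B$.

*Remark.* For the Fourier basis of the $d$-dimensional torus, $|\cdot|_\tau$ is equivalent to the Sobolev norm of order $\tau d$. For suitable $B$, condition (i) covers Matérn Gaussian processes of smoothness above $\tau d$, as well as all centered fields bounded in that norm. The coordinates of $\eta$ may be arbitrarily dependent. The coefficients $\beta$ and $\nu$ need not be smooth, sparse or of low rank.

Let $\Sigma$ be the covariance operator of $\eta$, and put $W=\eta+\epsilon$ and $\theta=\beta+\nu$. For $x\in\ell^2$, define

$$
\Xi_x=\langle x,\eta\rangle-\langle\Sigma x,\epsilon\rangle=\langle(I+\Sigma)x,\eta\rangle-\langle\Sigma x,W\rangle,\qquad r_x=r_x(W)=\mathbb E(\Xi_x\mid W).
$$

**Proposition 1.** *Under Assumption 1, the following hold.*

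*(i) $\Xi_x$ and $r_x$ are centered and uncorrelated with every $\langle y,W\rangle$, $y\in\ell^2$.*

*(ii) With $b=\mathbb E(YW\mid X=0)$, we have $\mathcal E=\langle\alpha,b\rangle-\langle\Sigma\alpha,\theta\rangle$.*

*(iii) Let $\phi$ be a smooth function of finitely many coordinates, with $\phi$ and $\nabla\phi$ of polynomial growth. Let $W'$ be an independent copy of $W$, and put $Z_\phi=\phi(W)-\langle\nabla\phi(W'),W\rangle$. Then*

$$
\mathbb E\{Z_\phi\langle x,W\rangle\}=\mathbb E\{\phi(W) r_x\},\qquad \mathbb E(Z_\phi Y\mid X=0)=\mathbb E\{\phi(W) r_\theta\}.
$$

By (i), $r_x$ is the nonlinear part of the posterior mean of $\langle(I+\Sigma)x,\eta\rangle$. In a regression on both the image and the estimated confounder, only this part escapes collinearity. Part (iii) is a version of the classical higher-moment instruments.

Define the modulus

$$
\omega(t)=\omega_{G,\alpha}(t)=\sup\{|\langle\Sigma\alpha,x\rangle|:\ \|x\|\le1,\ \|r_x\|_2\le t\},\qquad t>0. \tag{2}
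$$

If $G$ is Gaussian, then $r_x=0$ and $\omega\equiv\|\Sigma\alpha\|$. If $\eta=\pm h$ with equal probabilities, then $r_x=\langle x,h\rangle\{(1+\|h\|^2)\tanh\langle h,W\rangle-\langle h,W\rangle\}$ and $\omega(t)=O(t)$.

The risk of an estimator and the oracle risk are

$$
R_n(\widehat{\mathcal E};G,\alpha)=\sup_{\beta,\nu,\gamma}\mathbb E|\widehat{\mathcal E}-\mathcal E|,\qquad R_n^*(G,\alpha)=\inf_{\widehat{\mathcal E}}R_n(\widehat{\mathcal E};G,\alpha).
$$

The supremum is over Assumption 1(iii), and the oracle may use both $G$ and $\alpha$. Unless stated otherwise, positive constants $c,C$ depend only on $\tau$, $B$ and the exponent $\kappa$ below.

### 2.1 Structured Mediation When the Confounder Distribution Is Known

**Theorem 1.** *Under Assumption 1, for every $\kappa>0$ and $n\ge2$,*

$$
c\,n^{-\kappa}\Big\{\omega(n^{-1/2})+\frac{\|\alpha\|}{\sqrt n}\Big\}\le R_n^*(G,\alpha)\le C\sqrt{\log n}\,\Big\{\omega(n^{-1/2})+\frac{\|\alpha\|}{\sqrt n}\Big\}.
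$$

*Remark.* The lower bound holds separately for each $G$. The upper bound uses only the regression of $Y$ on the image, so higher conditional moments of $Y$ cannot improve the rate by a power of $n$.

For Gaussian $G$ with $\Sigma\alpha\ne0$, the classical failure of identification applies. This is compatible with Proposition 1 of Xu, Yang and Kang (2024), which concerns the likelihood given $\eta_1,\dots,\eta_n$.

### 2.2 Lower Bounds When the Confounder Distribution Is Unknown

Put

$$
\delta=\delta_n=n^{-2\tau/(4\tau+1)}.
$$

Call $w:[0,1]\to[0,1]$ an *envelope* if it is concave and nondecreasing with $w(1)=1$. It may depend on $n$. Let $\mathcal P(w)$ be the set of pairs $(G,\alpha)$ that satisfy Assumption 1 and $\omega_{G,\alpha}\le w$ on $(0,1]$.

**Theorem 2.** *(i) For every envelope $w$ and every $n\ge2$,*

$$
\inf_{\widehat{\mathcal E}}\ \sup_{(G,\alpha)\in\mathcal P(w)}R_n(\widehat{\mathcal E};G,\alpha)\ge c\,w(\delta_n).
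$$

*The same bound holds for the largest expected length of an interval with coverage at least $0.9$ on this class. Both bounds persist if $\alpha$ is known and $\Sigma$ has rank two.*

*(ii) Let $\widehat{\mathcal E}_n$ be any sequence of estimators, and let $0<a_n\to0$. There is a fixed $(G,\alpha,\beta,\nu,\gamma)$ satisfying Assumption 1, with $\omega(t)\le t$ for all $t$, such that*

$$
\limsup_{n\to\infty}\mathbb P\big(|\widehat{\mathcal E}_n-\mathcal E|\ge a_n\delta_n\big)\ge1/4 .
$$

*Implications.*

(a) The bounds apply to every procedure, including posterior means under any prior and any two-stage algorithm.

(b) In part (ii), the oracle has risk $O(\sqrt{\log n/n})$. A polynomial loss therefore occurs even at a distribution that does not change with $n$.

(c) Take $w(t)=\min(1,t/\delta_n)$. The oracle's risk is then $O(n^{-1/(8\tau+2)}\sqrt{\log n})$, while every estimator has worst-case risk bounded away from zero.

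## 3 Two-stage Estimation

The first stage estimates the moment equations of Proposition 1(iii) up to rotation, and the second stage solves them.

Fix $0<\kappa<\min(1/8,\tau)$ and an integer $m$ with $m^{2\kappa}\ge2(1+B^2)/\kappa^2$. Let $K$ be the power of two in $[n^{1/(4\tau+1)},2n^{1/(4\tau+1)})$, so that

$$
K^{-2\tau}\le\delta,\qquad K/n\le2\delta^2. \tag{3}
$$

If $n<18$ or either exposure arm has fewer than $n/3$ subjects, report $0$ and the interval $[-B^2,B^2]$. Otherwise form one exposed group and six unexposed groups, disjoint and each of size $\lfloor n/18\rfloor$. For unexposed subjects, $W=M$ is observed.

**Pilot estimates.** Let $\widehat\alpha$ be the mean of $M$ in the exposed group, and let $\widetilde\alpha$ keep only its first $K$ coordinates. Let $\widehat b$ be the mean of $YW$ in the first unexposed group. Put $\widehat{\mathcal E}_0=\sum_{l\le K^2}\widehat\alpha_l\widehat b_l$.

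**Instruments.** Write $W=(U,V)$, where $U$ holds the first $m$ coordinates. Choose $\chi\in C_c^\infty((-1,1)^m)$ with $\sum_{j\in\mathbb Z^m}\chi^2(u-j)=1$. Let $\mathcal C_j=j+[-1,1]^m$, and let $\widehat p_j$ be the frequency of $U\in\mathcal C_j$ in the second unexposed group. For $j,k\in\mathbb Z^m$, put

$$
g_{jk}(u)=\frac{\chi(u-j)}{(\widehat p_j+\delta^2)^{1/2}}\prod_{l\le m}\frac{\cos(\pi k_lu_l)+\sin(\pi k_lu_l)}{\sqrt2}.
$$

Let $\mathcal D$ consist of the $g_{jk}$ with $|j|_\infty\le1+\log n$ and $|k|_\infty\le n^{\kappa/m}$, where $|\cdot|_\infty$ is the maximum norm.

For a finitely supported multi-index $a=(a_l)_{l>m}$, define the Hermite polynomial $H_a(V)=\prod_l\mathrm{He}_{a_l}(W_l)/\sqrt{a_l!}$ and the weight $\Pi(a)=\prod_l l^{a_l}$. List the products $g(U)H_a(V)$, $g\in\mathcal D$, as $\phi_1,\phi_2,\dots$ in nondecreasing order of weight.

**First stage.** Arrange the remaining four groups into two sets of pairs $\{(W,Y),W'\}$. Each pair gives a matrix $\xi$ with $\xi_{00}=0$ and, for $i,l\ge1$,

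$$
\xi_{0l}=\langle\widetilde\alpha,W\rangle W_l-\widetilde\alpha_l,\qquad \xi_{i0}=Z_{\phi_i}Y,\qquad \xi_{il}=Z_{\phi_i}W_l .
$$

By Proposition 1, its mean given the other groups is

$$
T=\begin{pmatrix}0&v^\top\\ F\theta&F\end{pmatrix},\qquad v=\Sigma\widetilde\alpha,\qquad (Fx)_i=\mathbb E\{\phi_i(W) r_x\}.
$$

Let $\bar\xi^{(1)}$ and $\bar\xi^{(2)}$ be the averages of $\xi$ over the two sets. Build a matrix $\widehat T$ as follows.

1. On the *core* $[0,K)\times[0,K)$, copy $\bar\xi^{(1)}$.
2. For $0\le\ell<\log_2K$, let $A_1,A_2$ be the restrictions of $\bar\xi^{(1)},\bar\xi^{(2)}$ to the *wide block* $[0,2^{-\ell}K)\times[2^\ell K,2^{\ell+1}K)$. Fill this block with $(\widehat Q,\,0)$, where
$$
\widehat Q=\big[\tfrac12(A_1A_2^\top+A_2A_1^\top)\big]_+^{1/2}
$$
and $[\cdot]_+$ sets negative eigenvalues to zero.
3. On each *tall block* $[2^\ell K,2^{\ell+1}K)\times[0,2^{-\ell}K)$, use the transposed recipe.
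4. Set all other entries to zero.

Using independent samples to debias a Gram matrix is familiar from split-sample instrumental variables (Angrist and Krueger, 1995). It is also known that the short side of a noisy rectangular matrix is easier to learn than the long side (Cai and Zhang, 2018). Steps 2 and 3 discard the orientation of the long side of each block.

**Second stage.** Write $\widehat T=\begin{pmatrix}0&\widehat v^\top\\ \widehat y&\widehat F\end{pmatrix}$, and let $\widehat\theta$ minimize $\|\widehat y-\widehat Fx\|$ over $\|x\|\le2B$. The estimator $\widehat{\mathcal E}$ is $\widehat{\mathcal E}_0-\langle\widehat v,\widehat\theta\rangle$, clipped to $[-B^2,B^2]$.

Following Anderson and Rubin (1949), we also invert the moment equations. With $\bar\Delta=n^{\sqrt\kappa}\delta$, put

$$
\widehat I=\big\{\widehat{\mathcal E}_0-\langle\widehat v,x\rangle+z:\ \|x\|\le2B,\ \|\widehat y-\widehat Fx\|\le\bar\Delta,\ |z|\le\bar\Delta\big\}\cap[-B^2,B^2].
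$$

The procedure uses $\tau$ and $B$, but not $G$, $\alpha$ or $\omega$.

**Theorem 3.** *Let $\kappa$ be sufficiently small, depending only on $\tau$. Under Assumption 1, for all $n\ge2$,*

$$
\mathbb E|\widehat{\mathcal E}-\mathcal E|+\mathbb E\,\mathrm{length}(\widehat I)\le Cn^{2\sqrt\kappa}\{\omega_{G,\alpha}(\delta_n)+\delta_n\}.
$$

*Moreover, $\mathbb P(\mathcal E\in\widehat I)\to1$ uniformly under Assumption 1, whether or not $\mathcal E$ is identified.*

**Corollary 1.** *(i) The minimax risk over $\mathcal P(w)$ is $n^{o(1)}w(\delta_n)$, uniformly over envelopes $w$.*

*(ii) Let $e>0$ and $N=\lceil n^e\rceil$. The following statement holds if and only if $e\le4\tau/(4\tau+1)$. For every $\kappa>0$, there are estimators and a constant $C$ such that*

$$
R_n(\widehat{\mathcal E}_n;G,\alpha)\le Cn^\kappa\{R_N^*(G,\alpha)+N^{-1/2}\}
$$

*for all $n\ge2$ and all $(G,\alpha)$ satisfying Assumption 1.*

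For example, a confounder with half a derivative on a three-dimensional image has $\tau=1/6$. The guaranteed effective sample size is then $n^{2/5}$.

## 4 An Example With Heavier Tails

No single moment bound can replace the tail condition in Assumption 1(i).

**Proposition 2.** *Fix $p\ge2$. For every $n\ge3$, there are an $\alpha$ with $|\alpha|_\tau\le B$ and a finite family $\mathcal G_n$ of centered distributions with $\mathbb E|\eta|_\tau^p\le B^p$ such that*

$$
\max_{G\in\mathcal G_n}R^*_{N}(G,\alpha)\le\frac{C(\log n)^C}{\sqrt N}\ \text{ for all }N\ge1,\qquad \inf_{\widehat{\mathcal E}}\max_{G\in\mathcal G_n}R_n(\widehat{\mathcal E};G,\alpha)\ge c .
$$

*The distributions are supported on the first $\lceil2\log_2n\rceil+9$ coordinates. The constants depend only on $\tau$, $B$ and $p$.*

Here the oracle needs only polylogarithmically many subjects, while $n$ subjects do not suffice without knowledge of $G$. The example uses $O(\log n)$ basis functions, far fewer than the $o(n)$ allowed in the BASMU identifiability condition.

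## 5 Conclusion and Discussion

Under Assumption 1, the accuracy of structured deconfounding depends on how nonlinear the posterior mean of the confounder is. Learning this nonlinearity reduces the effective sample size from $n$ to $n^{4\tau/(4\tau+1)}$ in the worst case. The results transfer to the NDE, with $O(n^{-1/2})$ added to the upper bounds. Indeed, the total effect $\gamma+\mathcal E$ is root-$n$ estimable, and it is zero in all our lower-bound constructions.

Several limitations remain. We determine the exponent but not the subpolynomial factor, and particular distributions may cost less than the worst case. The constants in Theorem 3 grow quickly as $\kappa\to0$, so the estimator shows attainability and is not intended for direct use. The upper bounds do not cover observed covariates, a confounded exposure, unknown smoothness or an unknown mediator noise variance.

# Supplementary Materials

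## S1 Notation and Standard Facts

Write $e_l$ for the coordinate vectors and $\varphi$ for the standard normal density in any finite dimension. Let $\Gamma$ be the law of $(\epsilon_l)_{l>m}$. Subscripts $U$ and $V$ denote the first $m$ and the remaining coordinates.

Under Assumption 1, the variables $\langle x,W\rangle$, $\Xi_x$ and $r_x$ have sub-Gaussian norm at most $C\|x\|$, and $Y$ has sub-Gaussian norm at most $C$. From $\Sigma x=\mathbb E(\eta\langle\eta,x\rangle)$ we get

$$
|\Sigma x|_\tau\le B^2|x|_{-\tau}. \tag{S.1}
$$

Rescaling $x$ in (2) gives

$$
|\langle\Sigma\alpha,x\rangle|\le\omega(t)\max\{\|x\|,\ \|r_x\|_2/t\}. \tag{S.2}
$$

We also use the following facts.

**(F1) Le Cam's method.** Suppose that the NIE is constant under each of two priors, and that its two values are $2d$ apart. Suppose also that the two mixtures of data distributions are within $1/2$ in total variation. Then every estimator errs by at least $d$ with average probability at least $1/4$. An interval with coverage at least $0.9$ under both mixtures contains both values with probability at least $0.3$.

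**(F2) Hermite polynomials** (Janson, 1997). The $H_a$ form an orthonormal basis of $L^2(\Gamma)$, and $\int H_a(y+\cdot)\,d\Gamma=y^a/\sqrt{a!}$. For a polynomial $P$ of degree at most $k$, and $p\ge2$,

$$
\|P\|_{L^p(\Gamma)}\le p^{k/2}\|P\|_{L^2(\Gamma)},\qquad \sum_l\|\partial_lP\|^2_{L^2(\Gamma)}\le k\|P\|^2_{L^2(\Gamma)}.
$$

**(F3) Sums of random matrices** (Tropp, 2016, Theorem I). Let $D_i$ be independent centered $d_1\times d_2$ random matrices, and let $C_d=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then

$$
\Big(\mathbb E\big\|\textstyle\sum_i D_i\big\|^2\Big)^{1/2}\le\Big(C_d\max\big\{\|\textstyle\sum_i\mathbb ED_iD_i^\top\|,\|\textstyle\sum_i\mathbb ED_i^\top D_i\|\big\}\Big)^{1/2}+C_d\big(\mathbb E\max_i\|D_i\|^2\big)^{1/2}.
$$

**(F4) Square roots** (Bhatia, 1997, Theorem X.1.1). For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$.

## S2 Proof of Proposition 1

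Part (i) follows from $\mathbb E(\Xi_x\langle y,W\rangle)=\langle x,\Sigma y\rangle-\langle\Sigma x,y\rangle=0$. Next, (1) gives

$$
Y=(\gamma+\mathcal E)X+\langle\theta,\eta\rangle+\langle\beta,\epsilon\rangle+\epsilon_Y. \tag{S.3}
$$

Hence $b=\Sigma\theta+\beta$, which proves (ii).

Stein's identity $\mathbb E\{\epsilon_l\phi(W)\}=\mathbb E\partial_l\phi(W)$ shows that $\mathbb E(Z_\phi\epsilon_l)=0$ for all $l$. It also gives

$$
\mathbb E(Z_\phi\langle x,\eta\rangle)=\mathbb E\{\phi(W)\langle x,\eta\rangle\}-\langle\mathbb E\nabla\phi(W),\Sigma x\rangle=\mathbb E\{\phi(W)\Xi_x\}.
$$

Together with (S.3), this proves (iii). ∎

## S3 Proof of Theorem 1

Put $t=n^{-1/2}$.

**Upper bound.** By (S.2), the functional $\langle\Sigma\alpha,\cdot\rangle$ has norm at most $\omega(t)$ for the Hilbert norm $(\|x\|^2+n\|r_x\|_2^2)^{1/2}$. The Riesz theorem gives an $x_0$ with

$$
\langle\Sigma\alpha,x\rangle=\langle x_0,x\rangle+n\mathbb E(r_{x_0}r_x)\ \text{ for all }x,\qquad \|x_0\|^2+n\|r_{x_0}\|_2^2\le\omega(t)^2 .
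$$

Let $\phi(W)=\langle(I+\Sigma)^{-1}\alpha,W\rangle-nr_{x_0}(W)$, so that $\|\phi\|_2\le\|\alpha\|+\sqrt n\,\omega(t)$. The oracle can evaluate $\phi$ because $W=M-\alpha X$. With $x=(I+\Sigma)^{-1}\nu$,

$$
Y=(\gamma+\mathcal E)X+\langle\beta+\Sigma x,W\rangle+\Xi_x+\epsilon_Y. \tag{S.4}
$$

Proposition 1(i) now gives $\mathbb E\{Y\phi(W)\}=\mathcal E+\langle x_0,x\rangle$, and $|\langle x_0,x\rangle|\le B\omega(t)$.

Clip $Y$ at $\pm C\sqrt{\log n}$ to obtain $\bar Y$ with $\|Y-\bar Y\|_2\le t$. The sample mean of $\bar Y\phi(W)$ has bias at most $B\omega(t)+t\|\phi\|_2$ and standard deviation at most $Ct\sqrt{\log n}\,\|\phi\|_2$. This proves the upper bound.

**Lower bound.** If $\alpha\ne0$, take $\nu=0$, $\beta=\pm ct\alpha/\|\alpha\|$ and $\gamma=-\mathcal E$. The Kullback–Leibler divergence between the two samples is at most $Cc^2$. For small $c$, (F1) gives the term $\|\alpha\|t$.

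For the other term, it suffices to prove $R_n^*\ge cn^{-4\kappa}\omega(t)$ for $\kappa<1/8$. Fix $x$ with $\|x\|\le1$ and $\|r_x\|_2\le t$. Put $u=(I+\Sigma)x$ and $v=\langle u,\Sigma x\rangle\ge0$. Consider

$$
\nu=\pm hu,\qquad \beta=\mp h\Sigma x,\qquad \gamma=-\mathcal E,
$$

which are admissible for small $h>0$. By (S.4), $Y=\pm h\Xi_x+\epsilon_Y$ and $\mathcal E=\mp h\langle\Sigma\alpha,x\rangle$. We show that, under either sign, $Y$ is nearly Gaussian and nearly independent of $W$.

*Step 1: a differential equation.* Define

$$
\Lambda(z)=\mathbb E\big(e^{z\Xi_x-vz^2/2}\mid W\big)=1+\sum_{k\ge1}\Lambda_kz^k .
$$

The posterior of $\eta$ given $W=y$ is proportional to $\exp(\langle y,\eta\rangle-\|\eta\|^2/2)\,G(d\eta)$. For real $z$, tilting it by $e^{z\langle u,\eta\rangle}$ gives the posterior at $y+zu$. The mean of $\langle u,\eta\rangle$ under the latter is $r_x(y+zu)+\langle\Sigma x,y\rangle+zv$. Therefore

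$$
\Lambda'(z)=r_x(W+zu)\,\Lambda(z).
$$

Let $z\in[-1,1]$, $1/p=1/2-\kappa$ and $1/p'=1/2-2\kappa$. The Cameron–Martin formula and Hölder's inequality give

$$
\mathbb E|r_x(W+zu)|^p=\mathbb E\big\{|r_x(W)|^pe^{z\langle u,\epsilon\rangle-z^2\|u\|^2/2}\big\}\le C\|r_x\|_{p'}^p .
$$

By interpolation, $\|r_x\|_{p'}\le\|r_x\|_2^{1-8\kappa}\|r_x\|_4^{8\kappa}\le Ct^{1-8\kappa}$. Since $\|\Lambda(z)\|_{1/\kappa}\le C$, another use of Hölder's inequality yields

$$
\|\Lambda(z)-1\|_2\le C|z|t^{1-8\kappa}. \tag{S.5}
$$

*Step 2: the Taylor coefficients.* The function $\Lambda$ is entire with values in $L^2$, and $\|\Lambda(z)\|_2\le e^{C|z|^2}$ for complex $z$. Cauchy's estimate on $|z|=\sqrt k$ gives $\sqrt{k!}\,\|\Lambda_k\|_2\le C_1^k$ for some $C_1\ge1$. Put $h_0=t^{8\kappa}/(2C_1)$ and $k_0=\lceil1/(8\kappa)\rceil$. Then

$$
\sum_{k>k_0}\sqrt{k!}\,\|\Lambda_k\|_2h_0^k\le t .
$$

By this and (S.5), the polynomial $\sum_{1\le k\le k_0}\Lambda_kz^k$ has $L^2$ norm at most $Ct$ on $[-h_0,h_0]$. Its degree is fixed, so Lagrange interpolation gives $\|\Lambda_k\|_2h_0^k\le Ct$ for $k\le k_0$. Hence

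$$
\sum_{k\ge1}k!\,\|\Lambda_k\|_2^2h_0^{2k}\le C/n. \tag{S.6}
$$

*Step 3: the divergence.* Take $h=c_0h_0$ with $c_0$ small, and put $\sigma^2=1+h^2v$. Let $P_\pm$ be the laws of $(X,W,Y)$ under the two signs. Let $P_0$ have the same law of $(X,W)$, with $Y\sim N(0,\sigma^2)$ independent of $(X,W)$.

By Jensen's inequality, $\int(dP_\pm/dP_0)^2dP_0\le C\,\mathbb E\exp(h^2\Xi_x^2)<\infty$. Expanding the identity $\mathbb E(e^{zY-\sigma^2z^2/2}\mid W)=\Lambda(\pm hz)$ in powers of $z$ gives

$$
\mathbb E\{\mathrm{He}_k(Y/\sigma)\mid W\}=k!\,(\pm h/\sigma)^k\Lambda_k .
$$

Parseval's identity and (S.6) imply

$$
\chi^2(P_\pm,P_0)=\sum_{k\ge1}k!\,(h/\sigma)^{2k}\|\Lambda_k\|_2^2\le Cc_0^2/n .
$$

For small $c_0$, the laws $P_+^{\otimes n}$ and $P_-^{\otimes n}$ are within $1/2$ in total variation. By (F1), $R_n^*\ge h|\langle\Sigma\alpha,x\rangle|/4$. Since $h=cn^{-4\kappa}$, taking the supremum over $x$ completes the proof. ∎

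## S4 Proof of Theorem 2

Let $\zeta\sim N(0,\lambda)$ with $0<\lambda\le1$. Let $S=1$ if $\zeta^2$ exceeds its median, and $S=-1$ otherwise. Then $S$ is a fair sign, and $\mathbb E(\zeta^2\mid S)=\lambda(1+c_*S)$ for an absolute constant $c_*\in(0,1)$.

**Lemma S1.** *Suppose that $\eta_k=\zeta$, and that the other coordinates of $\eta$ are conditionally independent of $\zeta$ given $S$. Let $\Omega$ be a square-integrable function of $(W_l)_{l\ne k}$ with $\mathbb E(S\Omega)>0$. Then $\Sigma e_k=\lambda e_k$, and*

$$
\lambda|x_k|\le\frac{2\|\Omega\|_2}{c_*\mathbb E(S\Omega)}\,\|r_x\|_2\qquad\text{for all }x\in\ell^2 .
$$

*Proof.* The law of $(\eta,\epsilon)$ is unchanged when $(\eta_k,\epsilon_k)$ changes sign. This gives $\Sigma e_k=\lambda e_k$ and

$$
\mathbb E(r_xW_k\Omega)=x_k\mathbb E\{(\zeta-\lambda\epsilon_k)(\zeta+\epsilon_k)\Omega\}=x_k\mathbb E\{(\zeta^2-\lambda)\Omega\}=c_*\lambda x_k\mathbb E(S\Omega).
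$$

Now apply the Cauchy–Schwarz inequality, using $\|W_k\Omega\|_2^2\le(1+2\lambda)\|\Omega\|_2^2$. ∎

**Proof of Part (i).** Let $J=\lceil n^{2/(4\tau+1)}\rceil$ and $\rho=c_1J^{-\tau}$, so that $\rho\asymp\delta$. For signs $\sigma_j$, define

$$
h=\frac{\rho}{\sqrt J}\sum_{J<j\le2J}\sigma_je_{2j},\qquad \eta=\zeta e_1+Sh,\qquad \alpha=c_2w(\delta)e_1 .
$$

Since $|h|_\tau\le4^\tau c_1$, Assumption 1(i)–(ii) holds for small constants $\lambda$, $c_1\le1/2$ and $c_2$. The covariance has rank two.

Apply Lemma S1 with $\Omega=\langle h,W\rangle/\rho$, for which $\mathbb E(S\Omega)=\rho$ and $\|\Omega\|_2\le2$. It gives

$$
\omega(t)\le Cc_2\,w(\delta)\min(1,t/\delta).
$$

Concavity and monotonicity give $w(t)\ge w(\delta)\min(1,t/\delta)$. Thus $(G,\alpha)\in\mathcal P(w)$ when $c_2$ is small.

Take $x=\pm(B/2)e_1$, $\nu=(I+\Sigma)x$, $\beta=-\Sigma x$ and $\gamma=-\mathcal E$. These are admissible, and

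$$
Y=\pm\tfrac B2(\zeta-\lambda\epsilon_1)+\epsilon_Y,\qquad \mathcal E=\mp\tfrac B2\lambda c_2w(\delta).
$$

If $h$ is replaced by $0$, the two choices of $x$ give the same data distribution. Indeed, $\zeta-\lambda\epsilon_1$ is then a centered Gaussian variable independent of $(X,W)$.

Now give the $\sigma_j$ independent uniform priors. Condition on all the $X_i$, all the $\zeta_i$, and all noise outside the support of $h$. This fixes the data outside that support. In coordinate $2j$, the $n$ observations equal $\rho J^{-1/2}\sigma_j(S_1,\dots,S_n)$ plus standard Gaussian noise, independently over $j$. Their joint $\chi^2$ divergence from pure noise is

$$
\cosh(n\rho^2/J)^J-1\le\exp\{n^2\rho^4/(2J)\}-1\le e^{c_1^4/2}-1\le1/4. \tag{S.7}
$$

Each of the two mixtures is therefore within $1/4$ in total variation of the common law with $h=0$. Fact (F1) proves part (i).

**Proof of Part (ii).** We combine independent copies of this construction at sample sizes $n_1<n_2<\cdots$, chosen below. Put

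$$
J_k=\lceil n_k^{2/(4\tau+1)}\rceil,\qquad \rho_k=c_12^{-k}J_k^{-\tau},\qquad \lambda_k=\lambda2^{-k}(2k)^{-2\tau}.
$$

Build $(\zeta_k,S_k,h_k)$ from $(\lambda_k,J_k,\rho_k)$ as before. Require $J_{k+1}\ge2J_k$, so that the $h_k$ have disjoint supports. For further signs $s_k$, set

$$
\eta=\sum_k(\zeta_ke_{2k-1}+S_kh_k),\qquad \alpha=c_2\sum_k2^{-k}(2k)^{-\tau}\rho_ke_{2k-1},\qquad x=\frac B2\sum_ks_k2^{-k}e_{2k-1},
$$

and define $\nu,\beta,\gamma$ from $x$ as in part (i).

We have $|\eta|_\tau^2\le\lambda\sum_k2^{-k}\zeta_k^2/\lambda_k+16^\tau c_1^2$. By Jensen's inequality, Assumption 1 holds for small $\lambda,c_1,c_2$. Applying Lemma S1 at each coordinate $2k-1$ gives $|\langle\Sigma\alpha,y\rangle|\le Cc_2\|r_y\|_2$ for all $y$. Hence $\omega(t)\le t$ for small $c_2$.

The NIE equals $-\sum_ks_kd_k$, where $d_k=(B/2)2^{-k}\lambda_k\alpha_{2k-1}\ge c(k)\delta_{n_k}$ and $c(k)>0$ does not depend on $n_k$. Choose $n_k$ so large that $a_{n_k}\le c(k)$.

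Give all signs independent uniform priors, and condition on those outside block $k$. At sample size $n_k$, the argument of (S.7) shows that the mixtures for $s_k=1$ and $s_k=-1$ are within $1/2$ in total variation. By (F1), the prior mean of $\mathbb P(|\widehat{\mathcal E}_{n_k}-\mathcal E|\ge a_{n_k}\delta_{n_k})$ is at least $1/4$.

By the reverse Fatou lemma, the upper limit of these probabilities also has prior mean at least $1/4$. Some fixed choice of signs therefore satisfies the claim. ∎

## S5 Proof of Theorem 3

Write $A\lessapprox A'$ if $A\le Cn^{C'\kappa}A'$, where $C'$ depends only on $\tau$. Powers of $\log n$ are absorbed by this notation. We may assume that $n$ is large. Both arms have at least $n/3$ subjects except with exponentially small probability, and we condition on exposures for which this holds.

### The pilot estimates

The covariance operators of $W$ and $YW$ are bounded by $C$. Thus $\widehat{\mathcal E}_0$ has variance at most $C(1/n+K^2/n^2)$. Its bias for $\langle\alpha,b\rangle$ is at most $CK^{-2\tau}$.

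The vector $\widetilde\alpha$ estimates the first $K$ coordinates of $\alpha$ with mean squared error at most $CK/n$. By (S.1), the remaining coordinates contribute at most $B^3K^{-2\tau}$ to $\Sigma\alpha$. Therefore (3) gives

$$
\mathbb E|\widehat{\mathcal E}_0-\langle\alpha,b\rangle|+\mathbb E\|v-\Sigma\alpha\|\le C\delta. \tag{S.8}
$$

Let $p_j=\mathbb P(U\in\mathcal C_j)$. Let $\mathcal H$ be the event that $\|\widetilde\alpha\|\le B+1$ and

$$
\tfrac12(p_j+\delta^2)\le\widehat p_j+\delta^2\le2(p_j+\delta^2)\qquad\text{for all }|j|_\infty\le1+\log n .
$$

Markov's and Bernstein's inequalities give $\mathbb P(\mathcal H^c)\le C\delta^2+C(\log n)^me^{-cn\delta^2}\le C\delta^2$. Until the last step, we condition on the first three groups and assume that $\mathcal H$ holds.

### Preliminary bounds

We have $|\mathcal D|\lessapprox1$. Both $g_{jk}$ and its gradient vanish outside $\mathcal C_j$ and are $\lessapprox(p_j+\delta^2)^{-1/2}$ in size. Hence

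$$
\big\|\,|g(U)|+\|\nabla g(U)\|\,\big\|_p\lessapprox\delta^{-(1-2/p)}\qquad(g\in\mathcal D,\ 2\le p\le\infty). \tag{S.9}
$$

Let $\Pi_i$ be the weight of $\phi_i$. The multi-indices of degree one show that $\Pi_i\le m+i$. Also,

$$
\#\{a:\Pi(a)\le y\}\le y^{1+\kappa}\prod_{l>m}(1-l^{-1-\kappa})^{-1}\le Cy^{1+\kappa}.
$$

It follows that

$$
i\lessapprox\Pi_i\le Cn^2\qquad(1\le i\le K^2). \tag{S.10}
$$

Let $q$ be the density of $U$, and put $\mathbb Q=q(u)du\otimes\Gamma$. The law of $W$ has the following density with respect to $\mathbb Q$:

$$
f(u,y)=\mathbb E\{\exp(\langle\eta_V,y\rangle-\|\eta_V\|^2/2)\mid U=u\}.
$$

We have $\|\eta_V\|^2\le m^{-2\tau}|\eta|_\tau^2$. Jensen's inequality and the choice of $m$ give

$$
\int f^p\,d\mathbb Q\le\mathbb E\exp\{p(p-1)\|\eta_V\|^2/2\}\le2\qquad(|p|\le1/\kappa,\ p\notin(0,1)). \tag{S.11}
$$

### The population matrix

**Lemma S2.** *For $0\le i,l\le K^2$, the submatrix of $T$ on $[i,\infty)\times[l,\infty)$ has norm $\lessapprox\{(i\vee1)(l\vee1)\}^{-\tau}$.*

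*Proof.* Put $\tau'=\tau-\kappa$ and $\mathbf m(z)=(z^a/\sqrt{a!})_a$. On sequences indexed by $a$, let $\|\cdot\|_*$ be the Hilbert norm with weights $\Pi(a)^{2\tau'}$. Then $\langle\mathbf m(z),\mathbf m(z')\rangle_*=\exp\langle z,z'\rangle_{\tau'}$, where $\langle\cdot,\cdot\rangle_{\tau'}$ is the inner product of $|\cdot|_{\tau'}$. Differentiating this identity in a direction $y$ gives

$$
\|\mathbf m(z)\|_*=e^{|z|_{\tau'}^2/2},\qquad \|\partial_y\mathbf m(z)\|_*\le|y|_{\tau'}(1+|z|_{\tau'})e^{|z|_{\tau'}^2/2}.
$$

Take $y=\Sigma x$. By (F2) and Stein's identity, the sequence $(\mathbb E\{\Xi_xH_a(V)\mid\eta,U\})_a$ equals

$$
\Psi(\eta,\epsilon_U)=\{\langle x,\eta\rangle-\langle y_U,\epsilon_U\rangle\}\,\mathbf m(\eta_V)-\partial_{y_V}\mathbf m(\eta_V).
$$

We have $|\langle x,\eta\rangle|\le|x|_{-\tau}|\eta|_\tau$ and $|\eta_V|_{\tau'}^2\le m^{-2\kappa}|\eta|_\tau^2\le|\eta|_\tau^2/(2B^2)$. With (S.1), this gives

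$$
\|\Psi(\eta,\epsilon_U)\|_*\le C|x|_{-\tau}(1+|\eta|_\tau+\|\epsilon_U\|)\exp\{|\eta|_\tau^2/(4B^2)\}. \tag{S.12}
$$

The right side has $L^2$ norm at most $C|x|_{-\tau}$. The entries of $Fx$ that belong to $g\in\mathcal D$ form the sequence $\mathbb E\{g(U)\Psi\}$. The Cauchy–Schwarz inequality and (S.9) now give

$$
\sum_i\Pi_i^{2\tau'}(Fx)_i^2\lessapprox|x|_{-\tau}^2 .
$$

By (S.10), $\Pi_i^{-\tau'}\lessapprox i^{-\tau}$ for $i\le K^2$. Since $\Pi_i$ is nondecreasing, this proves the claim for $F$. It also covers column $0$, which is $F\theta$ with $|\theta|_{-\tau}\le2B$. Row $0$ is covered by $|v|_\tau\le B^2(B+1)$. ∎

The next lemma shows that the instruments capture essentially all of $r_x$, whatever $G$ is.

**Lemma S3.** *For all $x\in\ell^2$, $\|r_x\|_2\lessapprox\|Fx\|+\delta\|x\|$.*

*Proof.* Let $\mathcal U=\{u:|u|_\infty\le\log n,\ q(u)\ge\delta^2\}$ and $\mathcal A=\{U\in\mathcal U,\ f(W)\ge n^{-\kappa}\}$. Then $\mathbb P(U\notin\mathcal U)\le C/n+(2\log n)^m\delta^2$. By (S.11),

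$$
\mathbb P\{f(W)<n^{-\kappa}\}\le n^{-1}\int f^{1-1/\kappa}\,d\mathbb Q\le2/n .
$$

Thus $\mathbb P(\mathcal A^c)\lessapprox\delta^2$, and

$$
\mathbb E(r_x^21_{\mathcal A^c})\le\|r_x\|_{2/\kappa}^2\,\mathbb P(\mathcal A^c)^{1-\kappa}\lessapprox\delta^2\|x\|^2 .
$$

Define the $\ell^2$-valued function

$$
\mu(u)=q(u)\big(\mathbb E\{\Xi_xH_a(V)\mid U=u\}\big)_a=\mathbb E\{\varphi(u-\eta_U)\Psi(\eta,u-\eta_U)\}.
$$

Since $\Psi$ is affine in its second argument, (S.12) shows that every derivative of $\mu$ of order $p$ is bounded by $C_p\|x\|$.

By (S.11), $\int(r_xf)^2d\mathbb Q\le\|r_x\|_4^2(\int f^3d\mathbb Q)^{1/2}<\infty$. For fixed $u$, the Hermite coefficients of $r_xf$ are $\mu(u)/q(u)$. On $\mathcal A$ we have $f\le n^\kappa f^2$, so Parseval's identity gives

$$
\mathbb E(r_x^21_{\mathcal A})\le n^\kappa\int_{\mathcal U}\frac{\|\mu(u)\|^2}{q(u)}\,du .
$$

For $|z'|_\infty\le2$, we have $\varphi(z+z')\le C\varphi(z)^{1-\kappa}$. By Jensen's inequality, $q(u+z')\le Cq(u)^{1-\kappa}$. Hence $\widehat p_j+\delta^2\lessapprox q(u)$ for $u\in\mathcal U\cap\mathcal C_j$.

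The trigonometric factors of the $g_{jk}$ form an orthonormal basis of $L^2(\mathcal C_j)$. Summing over $|j|_\infty\le1+\log n$, we obtain

$$
\mathbb E(r_x^21_{\mathcal A})\lessapprox\sum_j\int\frac{\chi^2(u-j)\|\mu(u)\|^2}{\widehat p_j+\delta^2}\,du=\sum_j\sum_{k\in\mathbb Z^m}\Big\|\int g_{jk}\,\mu\Big\|^2 .
$$

The terms with $|k|_\infty\le n^{\kappa/m}$ sum to $\|Fx\|^2$. For the other terms, integrate by parts $\lceil m/\kappa\rceil$ times in a coordinate where $|k_l|$ is largest, and use Parseval's identity again. Their sum is at most

$$
C(\log n)^m\delta^{-2}n^{-2}\|x\|^2\lessapprox\delta^2\|x\|^2 .\qquad∎
$$

### Sampling error

**Lemma S4.** *Let $L_1,L_2$ be deterministic matrices with $d_1,d_2$ orthonormal columns, supported on the indices $[0,K^2)$. If $\min(d_1,d_2)\le K$, then for $j=1,2$,*

$$
\mathbb E\|L_1^\top(\bar\xi^{(j)}-T)L_2\|^2\lessapprox\max(d_1,d_2)/n .
$$

*Proof.* We first show that, for unit vectors $x,y$ supported on $[0,K^2)$,

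$$
\|x^\top\xi y\|_2\lessapprox1,\qquad \|x^\top\xi y\|_{1/(2\kappa)}\lessapprox\delta^{-1}. \tag{S.13}
$$

The contribution of row $0$ has bounded moments of every fixed order. The remainder is $Z_\phi\cdot(y_0Y+\sum_{l\ge1}y_lW_l)$, where

$$
\phi=\sum_{i\ge1}x_i\phi_i=\sum_{g\in\mathcal D}g(U)P_g(V),\qquad \|P_g\|_{L^2(\Gamma)}\le1 .
$$

Each $P_g$ has degree at most $k_*=\log\Pi_{K^2}/\log m$. For any polynomial $P$ of at most this degree, (S.11) and (F2) give

$$
\|P(V)\|_{1/\kappa}\le C\|P\|_{L^{2/\kappa}(\Gamma)}\le C(2/\kappa)^{k_*/2}\|P\|_{L^2(\Gamma)}\le C\,\Pi_{K^2}^{\kappa}\|P\|_{L^2(\Gamma)} .
$$

Apply this to $P_g$ and to each $\partial_lP_g$. Minkowski's inequality, (F2) and (S.10) show that $|P_g|+\|\nabla P_g\|$ has $L^{1/\kappa}$ norm $\lessapprox1$.

Conditioning on $W'$ gives $\|Z_\phi\|_p\le C_p\|\,|\phi|+\|\nabla\phi\|\,\|_p$. Two applications of Hölder's inequality therefore give, for $2\le p\le1/(2\kappa)$ and $1/p'=1/p-2\kappa$,

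$$
\|x^\top\xi y\|_p\lessapprox1+\max_{g\in\mathcal D}\big\|\,|g|+\|\nabla g\|\,\big\|_{p'} .
$$

Now (S.9) proves (S.13).

Write $L_1^\top(\bar\xi^{(j)}-T)L_2=\sum_iD_i$, with one term for each pair of subjects. By the first bound in (S.13), the variance parameter in (F3) is $\lessapprox\max(d_1,d_2)/n$. Bounding operator norms by Frobenius norms, the second bound gives

$$
\mathbb E\max_i\|D_i\|^2\lessapprox\frac{d_1d_2}{n^2\delta^2}\le\frac{2\max(d_1,d_2)}n ,
$$

where the last step uses (3). Fact (F3) completes the proof. ∎

**Lemma S5.** *There are a random variable $\Delta$ with $\mathbb E\Delta\lessapprox\delta$, and random orthogonal operators $O_1,O_2$ that fix coordinate $0$, such that*

$$
\|\widehat T-O_1TO_2\|\le\Delta .
$$

*Proof.* Let $T^\circ$ agree with $T$ on the core and on the wide and tall blocks, and vanish elsewhere. The remaining entries form $O(\log n)$ rectangles:

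$$
[K,\infty)^2,\qquad [0,K)\times[K^2,\infty),\qquad [2^{-\ell}K,K)\times[2^\ell K,2^{\ell+1}K),
$$

together with their transposes. By Lemma S2, each has norm $\lessapprox K^{-2\tau}\le\delta$. Hence $\|T-T^\circ\|\lessapprox\delta$. By Lemma S4, the expected error on the core is $\lessapprox\sqrt{K/n}\lessapprox\delta$.

Let $A$ be a wide block of $T$. Its dimensions satisfy $d_1\le K\le d_2$ and $d_1d_2=K^2$. Choose a $d_2\times d_1$ matrix $L$ with orthonormal columns such that $A=ALL^\top$. Put $D_j=A_j-A$ for $j=1,2$, and $D=(D_1+D_2)L/2$. Expanding the products gives

$$
\tfrac12(A_1A_2^\top+A_2A_1^\top)=(AL+D)(AL+D)^\top+E,\qquad E=\tfrac12(D_1D_2^\top+D_2D_1^\top)-DD^\top .
$$

Lemma S4 gives $\mathbb E\|D\|^2\lessapprox d_1/n\lessapprox\delta^2$.

To bound the product term, condition on $D_2$. Choose $L'$ with $d_1$ orthonormal columns such that $D_2=D_2L'L'^\top$. Then $\|D_1D_2^\top\|\le\|D_1L'\|\,\|D_2\|$. Since $D_1$ is independent of $D_2$, two uses of Lemma S4 give

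$$
\mathbb E\|D_1D_2^\top\|\lessapprox\sqrt{d_1/n}\,\sqrt{d_2/n}=K/n\le2\delta^2 .
$$

Thus $\mathbb E\|E\|\lessapprox\delta^2$.

The negative eigenvalues of $(AL+D)(AL+D)^\top+E$ are at most $\|E\|$ in size. So $\widehat Q^2$ is within $2\|E\|$ of $(AL+D)(AL+D)^\top$. By polar decomposition, the square root of the latter matrix equals $(AL+D)O'$ for some orthogonal $O'$. Fact (F4) gives

$$
\|\widehat Q-ALO'\|\le\|D\|+\sqrt{2\|E\|},
$$

and the right side has mean $\lessapprox\delta$. Complete the columns of $LO'$ to a $d_2\times d_2$ orthogonal matrix $O$. Then $AO=(ALO',\,0)$, so the same bound holds for $\|(\widehat Q,0)-AO\|$.

Lemma S4 is symmetric in rows and columns, so the same argument applies to the tall blocks, with rotations on the left.

Let $O_2$ act on each range $[2^\ell K,2^{\ell+1}K)$ by the rotation of the corresponding wide block, and as the identity elsewhere. Define $O_1$ in the same way from the tall blocks. Both fix all coordinates in $[0,K)$. Hence $O_1T^\circ O_2$ has the same core as $T^\circ$, and each other block is multiplied only by its own rotation. Let $\Delta$ be the sum of the $O(\log n)$ error bounds above. ∎

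### Completion of the proof

On $\mathcal H$, put

$$
\Delta_*=\Delta+\|v-\Sigma\alpha\|+|\widehat{\mathcal E}_0-\langle\alpha,b\rangle| .
$$

By (S.8) and Lemma S5, $\mathbb E(\Delta_*1_{\mathcal H})\lessapprox\delta$. Restrict $O_1$ and $O_2$ to the positive indices. Then

$$
\|\widehat F-O_1FO_2\|,\quad \|\widehat y-O_1F\theta\|,\quad \|\widehat v-O_2^\top\Sigma\alpha\|\ \le\ \Delta_* .
$$

Consequently, for $\|x\|\le2B$ and $z=O_2x-\theta$, Proposition 1(ii) gives

$$
\begin{aligned}
\big|\,\|\widehat y-\widehat Fx\|-\|Fz\|\,\big|&\le(1+2B)\Delta_*,\\
\big|\widehat{\mathcal E}_0-\langle\widehat v,x\rangle-\mathcal E+\langle\Sigma\alpha,z\rangle\big|&\le(1+2B)\Delta_* .
\end{aligned}\tag{S.14}
$$

Since $\|z\|\le4B$, Lemma S3 and (S.2) give $|\langle\Sigma\alpha,z\rangle|\lessapprox\omega(\delta)(1+\|Fz\|/\delta)$. Hence, for every $\|x\|\le2B$,

$$
|\widehat{\mathcal E}_0-\langle\widehat v,x\rangle-\mathcal E|\lessapprox\Delta_*+\omega(\delta)\Big(1+\frac{\Delta_*+\|\widehat y-\widehat Fx\|}{\delta}\Big). \tag{S.15}
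$$

The point $x=O_2^\top\theta$ has $z=0$. By (S.14), its residual is at most $(1+2B)\Delta_*$, so the same is true of $\widehat\theta$. Take expectations in (S.15), and note that clipping bounds the error by $2B^2$ outside $\mathcal H$. This gives $\mathbb E|\widehat{\mathcal E}-\mathcal E|\lessapprox\omega(\delta)+\delta$.

Applying (S.15) to every $x$ in the definition of $\widehat I$ gives $\mathbb E\,\mathrm{length}(\widehat I)\lessapprox n^{\sqrt\kappa}\{\omega(\delta)+\delta\}$.

Finally, (S.14) at $x=O_2^\top\theta$ shows that $\mathcal E\in\widehat I$ whenever $\mathcal H$ holds and $(1+2B)\Delta_*\le\bar\Delta$. By Markov's inequality, this fails with probability at most $C\delta^2+Cn^{C'\kappa-\sqrt\kappa}$. Since $C'$ depends only on $\tau$, all the claims follow once $C'\kappa<\sqrt\kappa$. ∎

## S6 Proof of Corollary 1

Every envelope satisfies $w(t)\ge t$. Part (i) therefore follows from Theorems 2 and 3.

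For part (ii), first suppose that $e\le4\tau/(4\tau+1)$. Then $\delta_n\le2N^{-1/2}$, and (S.2) gives $\omega(\delta_n)\le2\omega(N^{-1/2})$. Combining Theorem 3 with the lower bound of Theorem 1 at sample size $N$ proves the inequality.

Now suppose that $e>4\tau/(4\tau+1)$, and take $w(t)=\min(1,t/\delta_n)$. On $\mathcal P(w)$, Theorem 1 gives

$$
R_N^*+N^{-1/2}\le C\sqrt{\log N}\,N^{-1/2}/\delta_n ,
$$

which tends to zero polynomially in $n$. By Theorem 2, every estimator has worst-case risk at least $c$ on $\mathcal P(w)$. The inequality therefore fails for small $\kappa$. ∎

## S7 Proof of Proposition 2

We use a birthday argument of the kind that is standard in distribution testing. Let

$$
J=\lceil2\log_2n\rceil+8,\qquad \varrho=c_1\{J(J+1)^\tau\}^{-p},\qquad \alpha=\min(1,B)\,e_1 .
$$

The family is indexed by the odd functions $s:\{\pm1\}^J\to\{\pm1\}$. To generate $\eta$, draw $\sigma$ uniformly from $\{\pm1\}^J$.

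- With probability $\varrho$, set $(\eta_2,\dots,\eta_{J+1})=\sqrt J\,\sigma$ and $S=s(\sigma)$.
- Otherwise, set these coordinates to zero and let $S$ be an independent fair sign.

Then draw $\eta_1=\zeta$ from its conditional law given $S$, as in Section S4, and set all later coordinates to zero. Since $s$ is odd, $S$ is fair and $\zeta\sim N(0,\lambda)$. The field is centered, and $\mathbb E|\eta|_\tau^p\le B^p$ for small $\lambda$ and $c_1$.

**The oracle.** Let $\Omega=s(\operatorname{sign}W_2,\dots,\operatorname{sign}W_{J+1})$, which has mean zero. In the first case above, the signs differ from $\sigma$ with probability at most $Je^{-J/2}\le1/4$. Hence $\mathbb E(S\Omega)\ge\varrho/2$.

By (S.3) and the sign symmetry used in Lemma S1,

$$
\mathbb E(YW_1)=\beta_1+\lambda\theta_1,\qquad \mathbb E(YW_1\Omega)=c_*\lambda\theta_1\mathbb E(S\Omega).
$$

Thus $\alpha_1YW_1[1-\Omega/\{c_*\mathbb E(S\Omega)\}]$ is unbiased for $\mathcal E$. Its second moment is at most $CJ^2/\varrho^2\le C(\log n)^C$. Averaging over $N$ subjects proves the first claim.

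**The lower bound.** Choose $(\beta,\nu,\gamma)$ as in the proof of Theorem 2(i). Then $Y=\pm(B/2)(\zeta-\lambda\epsilon_1)+\epsilon_Y$, and the two values of $\mathcal E$ are a constant apart.

Let $s$ be uniformly distributed over the odd functions. With probability at least $1-n^22^{-J}\ge3/4$, no two subjects have equal or opposite values of $\sigma$. On this event, the signs $S_1,\dots,S_n$ are independent and fair, given all the values of $\sigma$ and the case drawn for each subject.

Each of the two mixtures is therefore within $1/4$ in total variation of the model in which $\zeta$ is independent of the other coordinates. In that model, $\zeta-\lambda\epsilon_1$ is symmetric and independent of $(X,W)$, so both signs give the same data distribution. Fact (F1) completes the proof. ∎
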